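\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\sO{\widetilde{O}}
\def\Np{\mathsf{N}}
\def\diag{\operatorname{diag}}
\def\dist{\operatorname{dist}}
\newcommand{\head}[1]{\smallskip\noindent{\bf #1}}

\newtheorem{theorem}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Coro}{Corollary}

\title{Stable Power Series Composition and Change of Basis\\ in Softly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that two truncated power series $A$ and $g$ with floating-point
coefficients can be composed modulo $x^n$ in $\sO(np)$ bit operations,
for any precision $p$ and polynomially bounded exponents. No structure is
required of $A$ or $g$. The error on each coefficient is at most
$2^{-p}$ times the value obtained by replacing the coefficients of $A$
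by their moduli and each power of $g$ by its Newton polygon. The
transposed map has the same cost and the transposed error bound. We deduce algorithms of this cost,
with the componentwise accuracy of the quadratic method, for the Taylor
shift and for conversions between the monomial basis and the Hermite,
Laguerre, Chebyshev, Gegenbauer, Bernoulli, Euler, falling factorial,
Charlier and Meixner bases, with fixed rational parameters in suitable ranges.
\end{abstract}

\noindent{\bf Keywords:} Fast algorithms, numerical stability,
bit complexity, power series composition, basis conversion.

\section{Introduction}\label{sec:intro}

Fast algorithms for polynomials and power series are usually designed
for exact coefficients. In floating-point arithmetic they meet an
obstacle that the quadratic algorithms do not. The error of a Fast
Fourier Transform is proportional to the largest coefficient, while the
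coefficients of a polynomial as simple as $(1+x)^n$ spread over
$\Omega(n)$ binary orders of magnitude, however $x$ is rescaled. The
usual remedy is to carry about $n$ guard bits, which makes the cost
quadratic again.

Bostan, Salvy and Schost~\cite{BoSaSc08} gave quasi-linear algorithms for
composition with a class of special series, and derived conversion
algorithms for many polynomial bases. They left open the question of
numerical stability. In this article, we give different algorithms for
these operations, which are stable and have softly linear bit complexity
at every precision. They apply to arbitrary series.

\head{Composition.} Let $\C[x]_n$ be the space of polynomials of degree
less than $n$. Given $v$ and $g$ in $\C[x]_n$, we consider the map
$A\mapsto v\,A(g)\bmod x^n$ on $\C[x]_n$; plain composition is the case
$v=1$. Write $\|f\|_r=\max_{|x|=r}|f(x)|$. The matrix of this map, and
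the matrix of the corresponding Cauchy bounds, are
\[
T(v,g)_{ij}=[x^i]\,v\,g^j,\qquad
E(v,g)_{ij}=\inf_{r>0}\ \|v\|_r\,\|g\|_r^{\,j}\,r^{-i}
\qquad(0\le i,j<n).
\]
Moduli and inequalities of vectors and matrices are taken entrywise, so
that $|T|\le E$. Suppose that the non-zero inputs have moduli between
$2^{-\tau}$ and $2^\tau$. Given the coefficient vector $a$ of $A$ and a
precision $p$, we compute a vector $y$ such that
\begin{equation}\label{eq:goal}
|y-Ta|\le 2^{-p}\,E\,|a|
\qquad\text{in}\qquad \sO\big(n\,(p+\log\tau)\big)\ \text{bit operations.}
\end{equation}
Up to logarithmic factors, this is the size of the output. The case $v=1$
is treated in \S\ref{sec:compose} and the general case in
\S\ref{sec:basis}.

\head{The error bound.} The \emph{Newton polygon} of a polynomial
$f=\sum f_kx^k$ is the least log-concave majorant of $(|f_k|)$, namely
$\Np_i(f)=\inf_{r>0}\max_k|f_k|r^{k-i}$. The number $\|f\|_r$ lies between
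$\max_k|f_k|r^k$ and $\deg f+1$ times this maximum, and
$\|g^j\|_r=\|g\|_r^j$. Hence
\begin{equation}\label{eq:newton}
\Np_i(g^j)\le E(1,g)_{ij}\le n^2\,\Np_i(g^j).
\end{equation}
After adding $2\log n$ to $p$, the error on the $i$th coefficient of $A(g)$ is
thus at most
\[
2^{-p}\sum_{j<n}|a_j|\,\Np_i(g^j).
\]
The coefficients of $A$ enter this bound individually, however irregular their
sizes. The polygons are those of the polynomials $g^j$ themselves, not of
the powers of a majorant of $g$, so the bound reflects cancellation inside these
powers. If $A$ and $g$ have non-negative
coefficients, the error is small relative to the Newton polygon of the
polynomial $A(g)$.

Replacing $E$ by $|T|$ for all $g$ appears to be out of reach. Take $A=x^2$ and
$g=\sum_{k<m}(2^{Kb_k}+2^{Kc_k}x^{2m})x^k$, for integers $b_k,c_k$ of $O(\log m)$
bits and $K$ a large multiple of $\log m$. The orders of magnitude of the
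coefficients of $g^2$ then give the $(\max,+)$ convolution of $b$ and
$c$, for which no softly linear algorithm is known. This reduction is
folklore; see~\cite{BrKuWe19} for related ones.

\head{Change of basis.} Following~\cite{BoSaSc08}, we consider
polynomial families whose generating series has the form
$u(x)v(t)f(g(x)h(t))$. Their conversion matrices are products of a matrix
$T$, a diagonal matrix and a transposed matrix $T$. Once the coefficients
of the five series are given, we obtain for all of them a conversion
algorithm with the cost in~\eqref{eq:goal} and an error bound in terms
of $E$.

For many classical families, we show that $E$ exceeds $|T|$ only by a
factor $n^{O(1)}$, and that the required coefficients can be computed
fast enough. If $M$ is the conversion matrix, in either direction, we
then get
\begin{equation}\label{eq:comp}
|y-Ma|\le 2^{-p}\,|M|\,|a|.
\end{equation}
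This is the error bound of the quadratic matrix-vector
product~\cite{Higham02}. It is also the uncertainty caused by
a relative perturbation of size $2^{-p}$ of the input. The families are listed in
\S\ref{sec:applications}.

\head{Method.} The matrix $\log E(1,g)$ satisfies a Monge inequality. For a
given input, the entries of $T$ that matter therefore lie along a
staircase. We cover them by rectangles of total perimeter $\sO(n)$. On each
rectangle, a single circle nearly attains all the Cauchy bounds, and the
trapezoidal rule on this circle needs a number of nodes proportional to
the height of the rectangle. Both properties come from the fact that
$\log E(1,g)_{ij}$ is concave and homogeneous in $(i,j)$.

The transposition principle used in~\cite{BoSaSc08} says nothing about
rounding errors, and our rectangles depend on the input. We therefore
treat $T$ and its transpose $T^t$ together throughout.

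\head{Previous work.} In the arithmetic model, Kinoshita and
Li~\cite{KiLi24} showed that any two series can be composed in quasi-linear time,
improving on Brent and Kung~\cite{BrKu78}. The numerical
composition algorithms of Ritzmann~\cite{Ritzmann86} and van der
Hoeven~\cite{Hoeven08b} are softly linear in $np$ when $p$ is at least of
order $n$. The approximate Taylor shift of~\cite{KoSa13} likewise has a
term $n^2$ in its cost. Fast conversions at low precision are known
between orthogonal bases~\cite{AlRo91,ToWeOl18}, with errors measured in
norm.

Errors relative to a Newton polygon were introduced by van der
Hoeven~\cite{Hoeven08a} for polynomial multiplication; see also
Bui~\cite{Bui26}. Moroz~\cite{Moroz21} obtained multipoint evaluation in
the unit disc in $\sO(np)$ bit operations. Imbach and Moroz~\cite{ImMo23}
extended it to floating-point polynomials, by cutting the plane into rings
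on which few monomials matter. Our Lemma~\ref{lem:vdm} is a version of
Moroz's algorithm arranged for transposition, and the windows of
\S\ref{ssec:modulus} are adapted from~\cite{ImMo23}. The choice of a good radius
for a single Taylor coefficient is studied by
Bornemann~\cite{Bornemann11}. To our knowledge, no subquadratic algorithm
achieving~\eqref{eq:goal} at fixed precision was known, nor one achieving~\eqref{eq:comp} for
the Taylor shift.

\head{Note on the model.} A floating-point number is a Gaussian integer
times a power of two, whose exponent is stored in binary. Costs are bit
operations on a random access machine, and logarithms are in base~2,
except in generating series. The bound $\tau\ge2$ is an integer. Padding
with zeros, we assume that $n\ge16$ is a power of two, and we set
\[
P=p+10\lceil\log(n\tau)\rceil .
\]
The notation $\sO$ hides powers of $\log(nP)$, so our target cost is
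$\sO(nP)$. Arithmetic operations and elementary functions at precision $Q$ cost
$\sO(Q)$~\cite{Brent76}. Fixed-point polynomial products and Fourier
transforms of length $m$ cost $\sO(mQ)$ for $Q\ge\log m$~\cite{Schonhage82}.

\section{Composition}\label{sec:compose}

We first describe the fixed-point subroutines we need, and compute a
piecewise linear approximation of $\log E$. We then use it to cut $T$
into tiles, and show how to apply each tile. From \S\ref{ssec:modulus} to
the end of this section, $g\in\C[x]_n$ is non-zero, $T=T(1,g)$ and $E=E(1,g)$.

\subsection{Basic Subroutines}

\head{Rounding the input.} The following lemma allows us to assume that
all inputs have $O(P)$ significant bits.

\begin{Lemma}\label{lem:round}
Let $v^*,g^*$ be obtained from $v,g$ by relative perturbations of size at
most $\varepsilon\le n^{-2}$ of their coefficients. Then
$|T(v^*,g^*)-T(v,g)|\le2n^2\varepsilon E(v,g)$ and $E(v^*,g^*)\le3E(v,g)$.
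\end{Lemma}
\begin{proof}
By Cauchy's inequality, $\|g^*-g\|_r\le n\varepsilon\|g\|_r$, and similarly for $v$.
For $j<n$ this gives
$\|v^*(g^*)^j-vg^j\|_r\le((1+n\varepsilon)^n-1)\|v\|_r\|g\|_r^j$.
Both claims follow, since $(1+n\varepsilon)^n\le1+2n^2\varepsilon$.
\end{proof}

\head{Vandermonde matrices.} We need multipoint evaluation and its
transpose at a precision that may be far below the degree. For
evaluation, the result and the method are due to Moroz~\cite{Moroz21}.

\begin{Lemma}\label{lem:vdm}
Let $z_1,\dots,z_m$ lie in the closed unit disc, let
$V=(z_\nu^j)_{1\le\nu\le m,\,0\le j<d}$ and let $Q\ge\log(m+d)$ be an integer. One can apply
$V$ or $V^t$ to a vector $c$, with error at most $2^{-Q}\|c\|_\infty$ on
each entry, in time $\sO((m+d)Q)$.
\end{Lemma}
\begin{proof}
Call a Vandermonde matrix \emph{small} if it has at most $b\le30Q$ rows and
columns and its nodes have modulus at most~5. Its transpose computes
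$\sum_\nu c_\nu/(1-z_\nu x)\bmod x^b$. Summing the fractions along a binary
tree and inverting the denominator by Newton iteration takes $O(\log Q)$
rounds of polynomial products, each of total size $O(b)$. The same holds
for the transposed algorithm~\cite{BoLeSc03}, which applies the matrix
itself. On inputs bounded by $2^{O(Q)}$, all exact intermediate values are
bounded by $2^{O(Q)}$, so each round amplifies errors by at most
$2^{O(Q)}$. Fixed-point numbers of $O(Q\log Q)$ bits thus yield any
prescribed accuracy $2^{-O(Q)}$, in time $\sO(bQ)$.

In general, it is enough to approximate the entries of $V$ within
$O(2^{-Q})$, and then to replace $Q$ by a constant multiple. For a node $z$,
let $K\ge 1$ be the least power of two such that $KQ\ge d$ or $|z|^K\le1/2$.
The entries $z^j$ with $j\ge D=KQ$ can be neglected. We treat separately
the $O(\log(2d))$ values of $K$. For $K=1$, only $b=\min(d,Q)$ columns
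remain, and we split the rows into at most $\lceil m/b\rceil$ small matrices.

For $K\ge2$, we have $D<2d$ and $|z|^K>1/4$. With
$\omega=\exp(2\pi\sqrt{-1}/K)$, we can therefore write
$z=\omega^k\exp(\eta/K)$, where $0\le k<K$ and $|\eta|\le5$. For $j<D$,
\[
z^j=\omega^{kj}\exp\Big(Q\eta\,\frac jD\Big)
=\sum_{l<30Q}\eta^l\cdot\frac{Q^l}{l!}\cdot\omega^{k(j\bmod K)}\cdot\Big(\frac jD\Big)^l+O(2^{-30Q}).
\]
Read from right to left, this is a factorization into four stages:
\begin{enumerate}\itemsep0pt
\item for each residue of $j$ modulo $K$, a transposed small matrix with
the $Q$ nodes $j/D$;
\item for each $l$, a Fourier transform of length $K$;
\item a diagonal matrix;
\item for each $k$, an evaluation at the numbers $\eta$ attached to $k$;
this takes at most $K+m/Q$ small matrices in total.
\end{enumerate}
Each stage has norm $2^{O(Q)}$. Each stage and its transpose can be
applied with accuracy $2^{-O(Q)}$ in time $\sO((m+D)Q)$.
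\end{proof}

\subsection{The Maximum Modulus}\label{ssec:modulus}

Let $\varphi(s)=\log\|g\|_{2^s}$. By Hadamard's three circles theorem,
$\varphi$ is convex. Its slopes lie in $[0,n]$, and
$\log E_{ij}=\inf_s(j\varphi(s)-is)$. Let $d_0$ and $d_1$ be the
valuation and the degree of $g$. For $j\ge1$, we have $E_{ij}=0$ if
$i/j\notin[d_0,d_1]$. Otherwise $\|g\|_r\ge2^{-\tau}r^{i/j}$ for all $r$, whence
\begin{equation}\label{eq:range}
2^{-j\tau}\le E_{ij}\le(n2^\tau)^j.
\end{equation}
Since $\varphi$ is multiplied by $j$, the Newton polygon of $g$ is too
coarse to determine $E$. We sample $\varphi$ adaptively instead. The
number $R=4n(\tau+P)$, which has $O(P)$ bits, will serve as a substitute for
infinity.

\begin{Prop}\label{prop:profile}
In time $\sO(nP)$, one can compute a set $S$ of $O(n\log n)$ rational
numbers, and rational numbers $\mu_s\ge\varphi(s)$ for $s\in S$, all of
$O(P)$ bits, with the following property. For $1\le i,j<n$, the quantity
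$L(i,j)=\min_{s\in S}(j\mu_s-is)$ satisfies
\[
L(i,j)\le\log E_{ij}+5\quad\text{if }E_{ij}\ne0,\qquad
L(i,j)\le n(\tau+2)-R\quad\text{if }E_{ij}=0 .
\]
\end{Prop}
\begin{proof}
Let $e$ be the least concave majorant on $[d_0,d_1]$ of the numbers
$\lfloor\log|g_k|\rfloor$, for $g_k\ne0$. Let $\psi(s)=\max_k(e(k)+ks)$, so that
$\psi\le\varphi$, and let $k(s)$ be the least maximizer. Set $\Lambda=4\log n$.

\head{Evaluating $\varphi$.} The \emph{window} at $s$ is the interval of
integers $k$ with $e(k)+ks\ge\psi(s)-\Lambda$. It is found by binary search;
let $w(s)$ be its cardinality. On the circle of radius $2^s$, the terms of
$g$ outside the window add up to at most $2n^{-3}\|g\|_{2^s}$ in modulus.

Divide the sum of the remaining terms by $2^{\psi(s)}$. Its squared
modulus on the circle is a trigonometric polynomial of degree less than
$w=w(s)$, whose maximum lies in $[1,4w^2]$. Cut the circle into $O(w)$ equal
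arcs of angle at most $1/w$. On each arc, a Taylor polynomial of degree
$O(\log n)$ approximates this function within $n^{-4}$. All these polynomials are
obtained by $O(\log n)$ Fourier transforms of length $O(w)$. Each is
maximized in $(\log n)^{O(1)}$ bit operations, by approximating the real roots of its
derivative. Thus we obtain $\mu_s\in[\varphi(s),\varphi(s)+n^{-2}]$ in time
$\sO(w(s)P)$.

Let $h>0$ and $k\ge k'=k(s+h)$. The definition of $k'$ gives
$e(k)+ks\le\psi(s)-h(k-k')$. With the symmetric inequality, this shows
that the window lies in $[k(s-h)-\Lambda/h,\;k(s+h)+\Lambda/h]$. As $k(s)$ is
non-decreasing, any $m$ distinct points of $h\Z$ satisfy
\begin{equation}\label{eq:windows}
\sum w(s)\le2n+m(2\Lambda/h+1).
\end{equation}

\head{Choosing $S$.} We start from the $O(n\log n)$ intervals $[s,s+1]$, $s\in\Z$,
that lie at distance at most $\Lambda$ from a breakpoint of $\psi$. They are contained
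in $(-R,R)$. The rest of $[-R,R]$ consists of at most $n$ \emph{quiet}
intervals. On each of them, and beyond $\pm R$, a single term of $g$
dominates, and $0\le\varphi(s)-\log|g_k|-ks\le1/n$ for a fixed $k$.

The unit intervals are bisected recursively. With an interval $[s,s+h]$,
associate
\[
t^-=\frac{\varphi(s)-\varphi(s-h)}h,\qquad
t^+=\frac{\varphi(s+2h)-\varphi(s+h)}h,\qquad
\Delta=\log\frac{1+t^+}{1+t^-}\ge0 .
\]
Four evaluations give $\Delta$ within $1/(2nh)$. We bisect if $h>1/n$ and
the computed value exceeds $1/(nh)$. The set $S$ consists of the endpoints
of the final intervals and of the quiet ones.

For a fixed $h$, the sum of $\Delta$ over all $s\in h\Z$ telescopes and
is at most $2\log(n+1)$. A bisected interval has $\Delta\ge1/(2nh)$, so there are
$O(nh\log n)$ of them. This bounds the size of $S$. By~\eqref{eq:windows}, each of the
$O(\log n)$ values of $h$ costs $\sO(nP)$.

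\head{Accuracy.} Fix $i,j$ and let $s^*$ minimize $F(s)=j\varphi(s)-is$ on
$[-R,R]$. We claim that $F(s)\le F(s^*)+3$ for some $s\in S$. On a quiet
interval, $F$ exceeds an affine function by an amount in $[0,1]$, so one
of the endpoints will do. There remains the case where $s^*$ is interior to a
final interval $[s,s+h]$. Then $t^-\le i/j\le t^+$ and
$F(s)-F(s^*)\le h(i-jt^-)$. If $h=1/n$, this is at most~1. Otherwise
$\Delta\le3/(2nh)\le1$, so $t^+-t^-\le(1+t^-)\Delta$ and
\[
h(i-jt^-)\le hj(1+t^-)\Delta\le h(i+j)\Delta\le3 .
\]
This proves the claim, and gives $L(i,j)\le F(s^*)+4$.

If $jd_0\le i\le jd_1$, then $F(s)\ge F(R)-1$ for $s\ge R$ and
$F(s)\ge F(-R)-1$ for $s\le-R$. Hence $F(s^*)\le\log E_{ij}+1$.
Otherwise, one of $F(R)$ and $F(-R)$ is at most $n\tau+1-R$.
\end{proof}

From now on we work with $L$. For $t\ge0$, let
$\lambda(t)=\min_{s\in S}(\mu_s-ts)$, so that $L(i,j)=j\lambda(i/j)$. For
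$t>0$, let $\sigma(t)$ be the least $s$ attaining this minimum, and set
$\sigma(0)=-\infty$. The function $\lambda$ is concave, $\sigma$ is
non-decreasing, and
\begin{equation}\label{eq:tangent}
\lambda(t')\le\lambda(t)-\sigma(t)(t'-t)\qquad(t>0,\ t'\ge0).
\end{equation}
After a convex hull computation, $\lambda$ and $\sigma$ are evaluated
exactly by binary search, in time $\sO(P)$. Cauchy's inequality gives
\begin{equation}\label{eq:cauchy}
\big|[x^k]g^j\big|\le2^{j\lambda(k/j)}\qquad\text{for all }k\ge0,\ j\ge1 .
\end{equation}

\subsection{Tiling}\label{ssec:tiling}

\head{Cells.} We set aside row~0 and column~0, and cut the other
indices into the $(\log n)^2$ \emph{boxes} $[I,2I)\times[J,2J)$, where $I$ and $J$ are
powers of two. A box is divided into $4^\ell$ congruent half-open \emph{cells} of level $\ell$,
of height $H=2^{-\ell}I$ and width $W=2^{-\ell}J$; these numbers may be less than~1.
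Each cell has four children of the next level.

The \emph{entries} of a cell are its integer points $(i,j)$, and its
\emph{slopes} are the corresponding quotients $i/j$. A cell of height $H$ is
\emph{flat} if $|\sigma(t)-\sigma(t')|\le4P/H$ for any two of its slopes, and
\emph{curved} otherwise. A cell of level $\log n$ has at most one entry, so it is
flat.

For $i<i'$ and $j<j'$, we have the Monge inequality
\begin{equation}\label{eq:monge}
L(i,j)+L(i',j')-L(i,j')-L(i',j)=\int_i^{i'}\big(\sigma(x/j)-\sigma(x/j')\big)\,dx\ \ge\ 0 .
\end{equation}
It is preserved when functions of $i$ alone or of $j$ alone are added to $L$. The
row maxima or column maxima of such a matrix on a cell are found with
$O(H+W+1)$ evaluations~\cite{SMAWK87}.

\head{Live entries.} Suppose we are given rational numbers $\beta_i$ and $\gamma_j$ of
$O(P)$ bits such that $L(i,j)\le\beta_i+\gamma_j$ for all entries of a box. They
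will be derived from the input vector. An entry is \emph{live} if
$L(i,j)\ge\beta_i+\gamma_j-P$, and a cell is live if it has a live entry.

Starting from the box, we discard the cells that are not live and
subdivide those that are live and curved. The live flat cells reached in
this way are the \emph{tiles}. They are disjoint and contain all live
entries.

\begin{Lemma}\label{lem:count}
At most $12\cdot2^\ell$ cells of level $\ell$ are both live and curved.
Consequently, the tiles are found in time $\sO(nP)$, and the sum of
$H+W+1$ over all tiles is $O(n\log n)$.
\end{Lemma}
\begin{proof}
The grid of level $\ell$ has fewer than $2^{\ell+1}$ antidiagonals. Suppose
that one of them contains seven live curved cells. Let
$\mathcal C=[i_0,i_0+H)\times[j_0,j_0+W)$ be the fourth one. The first and the last contain live
entries $(i,j')$ and $(i',j)$ with
\[
i\le i_0,\qquad i'\ge i_0+H,\qquad j\le j_0-2W,\qquad j'\ge j_0+3W .
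\]
Since these two entries are live,
\[
L(i,j)+L(i',j')\le\beta_i+\gamma_j+\beta_{i'}+\gamma_{j'}\le L(i,j')+L(i',j)+2P .
\]
Thus the integral in~\eqref{eq:monge} is at most $2P$.

Let $\delta=2^{-\ell}$. As the coordinates lie in $[I,2I]$ and $[J,2J]$, we have
\[
i_0+H\le(1+\delta)i_0,\qquad j_0\ge(1+\delta)j,\qquad j'\ge(1+\delta)(j_0+W).
\]
For $x\in[i_0,i_0+H]$, it follows that $x/j\ge(i_0+H)/j_0$ and
$x/j'\le i_0/(j_0+W)$. All slopes of $\mathcal C$ then lie between $x/j'$ and $x/j$.
Since $\mathcal C$ is curved, the integrand exceeds $4P/H$ on this interval of length
$H$. It is non-negative elsewhere, so the integral exceeds $4P$, a
contradiction.

We therefore visit $O(2^\ell)$ cells of level $\ell$, for $\ell\le\log n$, and
each has $H+W+1=O(2^{-\ell}n)$. Liveness is tested by maximizing
$L(i,j)-\beta_i-\gamma_j$ on the cell, and flatness by evaluating $\sigma$ at
the two extreme slopes.
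\end{proof}

\subsection{One Circle per Tile}

A tile is flat, while its parent is curved. The first fact gives a radius
that suits all entries of the tile. The second gives decay of the
coefficients on both sides, which controls aliasing.

\begin{Lemma}\label{lem:tile}
Let $B$ be the submatrix of $T$ indexed by a tile of height $H$ and width
$W$. In time $\sO((H+W+1)P)$, one can compute $Ba$ with error at most
$2^{-P}\max_j2^{L(i,j)}|a_j|$ on the entry of index $i$. In the same time,
one can compute $B^ta$ with error at most $2^{-P}\max_i2^{L(i,j)}|a_i|$ on the
entry of index $j$. The maxima are taken over the tile.
\end{Lemma}
\begin{proof}
Let $\rho=P/H$. Let $t_1$ and $t_2$ be the least and greatest slopes of the
parent of the tile. If the tile is the whole box, let $t_1=0$ and let $t_2$
be its greatest slope. In both cases, the slopes of the tile lie in $[t_1,t_2]$,
\[
\sigma(t_2)-\sigma(t_1)>2\rho
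\qquad\text{and}\qquad
t_2-t_1\le\frac{2H}J+\frac{2I\cdot2W}{J^2}=\frac{6H}J .
\]

\head{The radius.} Take a slope $t_0$ of the tile, and let $s$ be the point of
$[\sigma(t_1)+\rho,\,\sigma(t_2)-\rho]$ closest to $\sigma(t_0)$. Then
$|s-\sigma(t_0)|\le\rho$. By flatness, $|s-\sigma(t)|\le5\rho$ for every
slope $t$ of the tile.

Let $\mu=\max_{t\ge0}(\lambda(t)+st)$; this rational number of $O(P)$ bits is found by
binary search. Apply~\eqref{eq:tangent} at $t_2$, and at $t_1$ if
$t_1>0$. This shows that the maximum is reached at some $t^*\in[t_1,t_2]$, and that
\begin{equation}\label{eq:decay0}
\lambda(t)+st\le\mu-\rho\dist(t,[t_1,t_2])\qquad(t\ge0).
\end{equation}
For an entry $(i,j)$ of the tile, of slope $t$, inequality~\eqref{eq:tangent} also gives
\begin{equation}\label{eq:gap}
j\mu-is-L(i,j)\le j\,(s-\sigma(t))(t^*-t)\le2J\cdot5\rho\cdot\frac{6H}J=60P .
\end{equation}
Finally, $\mu\ge\varphi(s)$. Indeed, if $t\ge0$ is a subgradient of $\varphi$ at $s$,
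then $\mu_{s'}-ts'\ge\varphi(s)-ts$ for all $s'\in S$, so that
$\lambda(t)+st\ge\varphi(s)$.

\head{The quadrature.} The polynomial $G(x)=2^{-\mu}g(2^sx)$ thus has modulus at
most~1 on the unit circle. Let $c_{kj}=[x^k]G^j$, so that
$T_{ij}=2^{j\mu-is}c_{ij}$. By~\eqref{eq:cauchy} and~\eqref{eq:decay0},
\begin{equation}\label{eq:decay}
|c_{kj}|\le2^{-\rho\dist(k,[jt_1,jt_2])}\qquad(k\in\Z,\ j\ge1).
\end{equation}
Let $m$ be the least power of two with $m\ge\max(1,100H)$, let
$\omega=\exp(2\pi\sqrt{-1}/m)$ and let $z_\nu=G(\omega^\nu)$. Then
\[
\frac1m\sum_{\nu<m}\omega^{-i\nu}z_\nu^{\,j}=\sum_{l\in\Z}c_{i+lm,\,j}.
\]
For an entry $(i,j)$ of the tile, $i$ lies in the interval $[jt_1,jt_2]$, whose
length is at most $12H$. By~\eqref{eq:decay}, the terms with $l\ne0$ add up to at
most $2\sum_{l\ge1}2^{-(100l-12)P}\le2^{-87P}$ in modulus.

To compute the $z_\nu$, we keep only the $O(H+1)$ coefficients of $G$ whose
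index is at distance at most $100H$ from $[t_1,t_2]$. By~\eqref{eq:decay} with
$j=1$, the others contribute at most $n2^{-100P}$. One Fourier
transform of length $m$ then gives the $z_\nu$ within $2^{-90P}$, and we may
keep the approximations in the closed unit disc. This changes $z_\nu^j$ by at
most $n2^{-90P}$.

\head{The product.} Let $j_1$ be the first column of the tile. We have shown that
the block $(c_{ij})$ agrees entrywise, within $2^{-80P}$, with
\[
\big(\omega^{-i\nu}/m\big)_{i,\nu}\cdot\diag\big(z_\nu^{j_1}\big)\cdot\big(z_\nu^{\,j-j_1}\big)_{\nu,j}.
\]
The three factors are handled by a Fourier transform, binary powering and
Lemma~\ref{lem:vdm} with $Q=100P$. Hence $(c_{ij})$ or its transpose can be applied to a
vector $a'$, with error at most $2^{-62P}\|a'\|_\infty$, within the stated
cost.

To compute $Ba$, take $a'_j=2^{j\mu}a_j$ and multiply the output of index $i$ by
$2^{-is}$. These scalings are done in floating point with $O(P)$ bits. The
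error is at most $2^{-61P}\max_j2^{j\mu-is}|a_j|$, and~\eqref{eq:gap}
concludes. For $B^ta$, take $a'_i=2^{-is}a_i$ and multiply the output of index $j$ by
$2^{j\mu}$.
\end{proof}

\subsection{The Composition Algorithm}

\begin{theorem}[Composition]\label{thm:compose}
Let $g\in\C[x]_n$ and $a\in\C^n$ have floating-point coefficients, each zero
or of modulus in $[2^{-\tau},2^\tau]$. Let $T=T(1,g)$ and $E=E(1,g)$. In
$\sO(n(p+\log\tau))$ bit operations, one can compute $y$ and $y'$ such that
\[
|y-Ta|\le2^{-p}E|a|\qquad\text{and}\qquad|y'-T^ta|\le2^{-p}E^t|a| .
\]
\end{theorem}

\begin{figure}[t]
\begin{center}
\fbox{\begin{minipage}{10cm}
\begin{tabbing}
\quad\=\quad\=\kill
$\underline{\mathsf{Compose}(a,g,p)}$\\[1mm]
\> compute $S$ and $(\mu_s)$ by Proposition~\ref{prop:profile}\\
\> $y_0=\sum_ja_jg(0)^j$, and $y_i=0$ for $i\ge1$\\
\> {\sf for} each box $\mathcal B$ {\sf do}\\
\>\> compute $(\beta_i)$ and $(\gamma_j)$; $\mathsf{Visit}(\mathcal B)$\\
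\> replace by $0$ each $y_i$ such that $|y_i|\le\theta$; {\sf return} $y$\\[2mm]
$\underline{\mathsf{Visit}(\mathcal C)}$\\[1mm]
\> {\sf if} $\mathcal C$ is not live {\sf return}\\
\> {\sf if} $\mathcal C$ is flat, add its contribution to $y$ by Lemma~\ref{lem:tile}\\
\> {\sf else} call $\mathsf{Visit}$ on the four children of $\mathcal C$
\end{tabbing}
\end{minipage}}
\end{center}
\caption{Algorithm $\mathsf{Compose}$, with $\theta=2^{-R/2}$.}\label{fig:algo}
\end{figure}

\begin{proof}
The case $g=0$ is trivial. Otherwise we follow Figure~\ref{fig:algo}. Row~0
of $T$ is $(g(0)^j)_j$ and the rest of column~0 is zero, so they are handled
by $O(n)$ floating-point operations.

Set $\gamma_j=-\lceil\log|a_j|\rceil$ if $a_j\ne0$, and $\gamma_j=R$ otherwise. In each
box, compute the row maxima $\beta_i=\max_j(L(i,j)-\gamma_j)$. By
Proposition~\ref{prop:profile} and~\eqref{eq:range}, the quantity $2^{L(i,j)-\gamma_j}$ is at most
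$64E_{ij}|a_j|$ when this product is non-zero, and at most
$\theta=2^{-2n(\tau+P)}$ when it is zero. Hence
\[
2^{\beta_i}\le64\,(E|a|)_i+\theta .
\]

An entry that lies in no tile is not live, so omitting it changes $y_i$ by at most
$2^{\beta_i-P}$. Each tile that meets row $i$ contributes an error of at most
$2^{\beta_i-P}$, by Lemma~\ref{lem:tile}. Over all boxes, row $i$ has at most $n$ omitted
entries and tiles. The contributions are added in floating point with
$O(P)$ bits. Before the last step, the error on $y_i$ is therefore at most
\[
2n\,2^{-P}\big(64\,(E|a|)_i+\theta\big)\le2^{-p-2}\big((E|a|)_i+\theta\big).
\]
If $(E|a|)_i=0$, the exact value is~0, and the last step restores it.
Otherwise $(E|a|)_i\ge2^{-n\tau}\ge2^{2P}\theta$ by~\eqref{eq:range}, and the
required bound holds whether or not $y_i$ is replaced by~0.

By Lemmas~\ref{lem:count} and~\ref{lem:tile}, each of the $(\log n)^2$ boxes costs
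$\sO(nP)$.

For $T^t$, set $\beta_i=-\lceil\log|a_i|\rceil$, or $\beta_i=R$ if $a_i=0$, and take
the column maxima $\gamma_j=\max_i(L(i,j)-\beta_i)$. Lemma~\ref{lem:count} holds for this choice as well, and the same
estimates follow from the second half of Lemma~\ref{lem:tile}.
\end{proof}

\section{Change of Basis}\label{sec:basis}

Conversion matrices involve multiplications by series as well as
compositions. We first adapt the tiling to multiplication, then assemble
the general result. Last, we give conditions under which $E$ can be replaced
by $|T|$.

\subsection{Multiplication}

The matrix $T(v,x)=(v_{i-j})$ represents multiplication by $v$. The bound
below involves the Newton polygon of $v$ only, while the other factor enters
through its individual coefficients. We need this form of the result, rather than a
bound by the polygons of both factors.

\begin{Prop}\label{prop:mul}
Theorem~\ref{thm:compose} also holds for $T=T(v,x)$ and $E=E(v,x)$, where
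$v\in\C[x]_n$ satisfies the assumptions made there on $g$.
\end{Prop}
\begin{proof}
Let $v\ne0$ have valuation $d_0$ and degree $d_1$. Let $\lambda$ be the least concave
majorant on $[d_0,d_1]$ of the numbers $\lceil\log|v_k|\rceil$, for $v_k\neq0$. Extend it to a
concave function on $\mathbb R$, with slope $R$ on the left and $-R$ on the
right. Let $-\sigma$ be its left derivative and let $L(i,j)=\lambda(i-j)$.
Then $|T_{ij}|\le2^{L(i,j)}$. If $i-j\in[d_0,d_1]$, we have $2^{L(i,j)}\le2E_{ij}$ and
$2^{-\tau}\le E_{ij}\le n2^\tau$. Otherwise $E_{ij}=0$ and $L(i,j)\le\tau-R$.

We use the single box $[0,n)^2$, so that $H=W\ge1$, and we now call $i-j$ the slope of
$(i,j)$. Identity~\eqref{eq:monge} holds with integrand
$\sigma(x-j)-\sigma(x-j')$. In the proof of Lemma~\ref{lem:count}, for
$x\in[i_0,i_0+H]$, we have $x-j\ge i_0-j_0+2H$ and $x-j'\le i_0-j_0-2H$. These
two numbers enclose all slopes of $\mathcal C$, so the lemma still holds.

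On a tile, pick a slope $t_0$, and set $s=\sigma(t_0)$ and $\mu=\lambda(t_0)+st_0$.
By concavity, the numbers $c_k=2^{ks-\mu}v_k$ have modulus at most~1. Every slope $t$ of
the tile satisfies
\[
\mu-st-\lambda(t)\le(s-\sigma(t))(t_0-t)\le\frac{4P}H\cdot2H=8P .
\]
The block $(c_{i-j})$ is a Toeplitz matrix of size $H$. It is applied, as is its
transpose, by one fixed-point polynomial product with $O(P)$ bits. Since
$T_{ij}=2^{\mu-is}c_{i-j}2^{js}$, the conclusion of Lemma~\ref{lem:tile} follows.
We finish as in Theorem~\ref{thm:compose}, with no special treatment of row and column~0.
\end{proof}

\subsection{Main Theorem}

We will repeatedly chain algorithms. Suppose that $M_1$ and $M_2$ can be applied to any
vector $a$ with errors at most $\varepsilon B_1|a|$ and $\varepsilon B_2|a|$, where
$|M_k|\le B_k$ and $\varepsilon\le1$. Applying them in turn yields $y$ with
\begin{equation}\label{eq:chain}
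|y-M_1M_2a|\le3\varepsilon\,B_1B_2|a| .
\end{equation}
The non-zero outputs of our algorithms have exponents in $O(n(\tau+P))$. A
bounded number of such steps therefore still costs $\sO(nP)$.

\begin{theorem}[Main theorem]\label{thm:main}
Let $v,g\in\C[x]_n$ and $a\in\C^n$ have floating-point coefficients, each zero
or of modulus in $[2^{-\tau},2^\tau]$. Let $T=T(v,g)$ and $E=E(v,g)$. In
$\sO(n(p+\log\tau))$ bit operations, one can compute $y$ and $y'$ such that
\[
|y-Ta|\le2^{-p}E|a|\qquad\text{and}\qquad|y'-T^ta|\le2^{-p}E^t|a| .
\]
\end{theorem}
\begin{proof}
We have $T(v,g)=T(v,x)\,T(1,g)$. A product of infima is at most the infimum of the
product, so $E(v,x)_{ik}E(1,g)_{kj}\le E(v,g)_{ij}$ for all $k$. Hence
$E(v,x)E(1,g)\le nE(v,g)$. Apply Theorem~\ref{thm:compose} and
Proposition~\ref{prop:mul} at precision $p+\log n+2$, and use~\eqref{eq:chain}.
\end{proof}

When $v$ and $g$ are power series, $T(v,g)$ and $E(v,g)$ refer to their
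truncations modulo $x^n$. Consider a bivariate series
\[
\mathbf F=\sum_{i,j}F_{ij}x^it^j=u(x)\,v(t)\,f\big(g(x)h(t)\big),\qquad g(0)h(0)=0 .
\]
As observed in~\cite{BoSaSc08}, the matrix $M=(F_{ij})_{i,j<n}$ equals
$T(u,g)\diag(f_k)\,T(v,h)^t$.

Suppose that $h(0)=0$ and $h'(0)v(0)\ne0$. Let $\tilde h$ be the compositional inverse of $h$ and let
$\tilde v=1/v(\tilde h)$. Then $T(v,h)^{-1}=T(\tilde v,\tilde h)$. The same
formula holds when $v=1$ and $h$ is any polynomial of degree one. In both
cases, we call the pair $(v,h)$ \emph{invertible}. Theorem~\ref{thm:main},
Lemma~\ref{lem:round} and~\eqref{eq:chain} give the following.

\begin{Coro}\label{cor:general}
Suppose that the first $n$ coefficients of $u,v,f,g,h$ are given with relative
error at most $2^{-P}$. Suppose also that they and the entries of $a$ are zero or have modulus in
$[2^{-\tau},2^\tau]$. Then $Ma$ can be computed in
$\sO(n(p+\log\tau))$ bit operations, with error at most
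\[
2^{-p}\,E(u,g)\diag(|f_k|)\,E(v,h)^t\,|a| .
\]
Suppose moreover that $(u,g)$ and $(v,h)$ are invertible, that no $f_k$ is zero, and that
$\tilde u,\tilde v,\tilde g,\tilde h$ are given in the same way. Then $M^{-1}a$ can be
computed within the same cost, with error at most
$2^{-p}E(\tilde v,\tilde h)^t\diag(|f_k|^{-1})E(\tilde u,\tilde g)|a|$.
\end{Coro}

\subsection{Componentwise Bounds}

In this subsection the series are fixed, and $X\lesssim Y$ means
$X\le n^{O(1)}Y$, uniformly in all indices less than $n$. If
$E\lesssim|T|$, then $O(\log n)$ extra bits turn~\eqref{eq:goal}
into~\eqref{eq:comp}.

A series is \emph{log-concave} if its coefficients form a non-negative
log-concave sequence without internal zeros. This property is preserved by
truncations and, classically, by products. A series $v$ is \emph{regular} if
$v_k\lesssim w_k\lesssim v_k$ for some log-concave series $w$.

\begin{Lemma}\label{lem:sharp}
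Let $v$ be regular. Then $E(v,h)\lesssim T(v,h)$ in each of the following cases:
\begin{enumerate}\itemsep0pt
\item[(a)] $h$ is log-concave;
\item[(b)] $h=t\,q(h)$, where $q$ is log-concave and $q(0)>0$;
\item[(c)] $h=-\log(1-t)$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Let $\bar v,\bar h$ be the truncations of $v,h$. Replacing each maximum modulus by the largest
term changes $E(v,h)_{ij}$ by a factor of at most $n^3$. On a logarithmic scale, the resulting infimum is given by the
Minkowski sum of the Newton polygons of $\bar v$ and $\bar h^j$. Their vertices
have integer abscissas, so
\[
E(v,h)_{ij}\lesssim\max_{0\le k\le i}\Np_{i-k}(\bar v)\,\Np_k(\bar h^j)
\lesssim\max_{0\le k\le i}v_{i-k}\,E(1,h)_{kj}.
\]
All coefficients being non-negative, it suffices to treat $v=1$. Case~(a) then
follows from~\eqref{eq:newton}, because $\bar h^j$ is its own Newton polygon. In the
other cases $h$ has valuation~1, and only the entries with $1\le j\le i$ need
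an argument.

In case~(b), truncating $q$ modulo $z^n$ does not change $\bar h$, so we assume
$\deg q<n$. For $z>0$, let $r=z/q(z)$. The series $h$ is the increasing limit of the
iteration $h\mapsto t\,q(h)$ started at~0, so $h(r)\le z$ by induction. Using case~(a)
for $q$, then Lagrange inversion, we get
\[
E(1,h)_{ij}\le\inf_{z>0}q(z)^iz^{j-i}\lesssim[z^{i-j}]q^i=\frac ij\,[t^i]h^j .
\]

In case~(c), let $B_k(y)=[t^k](1-t)^{-y}=y(y+1)\cdots(y+k-1)/k!$. Then
$B_i(y)=\sum_{l=1}^ib_ly^l$ with $b_l=[t^i]h^l/l!$. This polynomial has only real roots, so
$(b_l)$ is log-concave. Take $y=b_{j-1}/b_j$ if $j\ge2$, $y=b_1/b_2$ if $j=1<i$, and $y=1$
if $i=1$. Then $b_jy^j$ is a largest term of $B_i(y)$. Moreover $y\ge1/n$, because
$b_2/b_1=\sum_{k<i}1/k$. For $0<r<1$ we have $(y\,h(r))^j/j!\le(1-r)^{-y}$, whence
\[
\frac{E(1,h)_{ij}}{[t^i]h^j}\le\frac{(1-r)^{-y}r^{-i}}{b_jy^j}\le\frac n{\pi_i},
\qquad\text{where }\pi_k=B_k(y)\,r^k(1-r)^y .
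\]
It remains to choose $r$ so that $1/\pi_i\lesssim1$. If $y\le1$, take $r=1-1/n$ and use
$B_i(y)\ge y/i\ge n^{-2}$. If $y>1$, take $r=i/(i+y)$. The $\pi_k$ then form a
probability distribution of mean $i$, so $\sum_{k\le2i}\pi_k\ge1/2$. The ratio
$\pi_{k+1}/\pi_k=r(y+k)/(k+1)$ is at most~1 for $k\ge i$, and at least $i/(i+1)$ for
$k<i$. Thus $\pi_k\le3\pi_i$ for all $k$, and $\pi_i\ge1/(12i+6)$.
\end{proof}

Two simple transformations extend the scope of this lemma.

\head{Scaling.} For non-zero complex numbers $b,b'$, replacing $(v,h)$ by
$(v(bt),b'h(bt))$ multiplies $T(v,h)$ by diagonal matrices on both sides. This does
not affect~\eqref{eq:comp}, and it removes alternating signs.

\head{Parity.} Suppose that $v=w(t^2)$ and $h=t\,k(t^2)$, where the lemma applies to
$(w,tk)$. The entries of $T(v,h)$ with $i-j$ odd vanish. For $i=j+2l$, the entry
equals $T(w,tk)_{j+l,j}$, and $E(v,h)_{ij}\le E(w,tk)_{j+l,j}$. We obtain~\eqref{eq:comp} by running the
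algorithm separately on the even and odd parts of the input, and
keeping each time the outputs of the same parity.

\section{Applications}\label{sec:applications}

Table~\ref{tab:families} lists families whose generating series, suitably
normalized, has the form $v(t)f(x\,h(t))$; for Jacobi polynomials, $x$ is
replaced by $1+x$. Most of these series are tabulated in~\cite{BoSaSc08}. For shifted powers we
use $e^{ct}e^{xt}$. For Gegenbauer polynomials, which include those of Legendre and the Chebyshev
polynomials $U_j$, we use
\[
(1-2xt+t^2)^{-\kappa}=(1+t^2)^{-\kappa}\Big(1-\frac{2xt}{1+t^2}\Big)^{-\kappa}.
\]
The conversion matrix and its inverse are $T(v,h)^t$ and
$T(\tilde v,\tilde h)^t$, up to diagonal factors. The table gives each of the two pairs after
scaling, with $C=1+tC^2$ denoting the Catalan series.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|c|c}
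family & $(v,h)$, scaled & $(\tilde v,\tilde h)$, scaled\\\hline
Shifted powers $(x+c)^j$, $c\ne0$ & $(e^t,\ t)$ & $(e^t,\ t)$\\
Hermite & $(e^{t^2},\ t)$ & $(e^{t^2},\ t)$\\
Laguerre, $\alpha>-1$ & $((1-t)^{-1-\alpha},\ t/(1-t))$ & $((1-t)^{-1-\alpha},\ t/(1-t))$\\
Gegenbauer, $\kappa>0$; Fibonacci ($\kappa=1$) & $((1-t^2)^{-\kappa},\ t/(1-t^2))$ & $(C(t^2)^\kappa,\ tC(t^2))$\\
Jacobi, $\alpha,\beta>-1$, $\kappa=\alpha+\beta+1>0$ & $((1-t)^{-\kappa},\ t/(1-t)^2)$ & $(C^\kappa,\ C-1)$\\
Mott & $(1,\ tC(t^2))$ & $(1,\ t/(1-t^2))$\\
Bessel & $(1,\ tC)$ & $(1,\ t+t^2)$\\
Falling factorial & $(1,\ -\log(1-t))$ & $(1,\ e^t-1)$\\
Actuarial, $\beta\ge0$; Bell ($\beta=0$) & $(e^{\beta t},\ e^t-1)$ & $((1-t)^{-\beta},\ -\log(1-t))$
\end{tabular}
\caption{Families covered by Lemma~\ref{lem:sharp}. Jacobi polynomials are expanded
in powers of $1+x$.}\label{tab:families}
\end{table}

\begin{theorem}[Classical bases]\label{thm:classical}
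Consider one of the following families, with fixed rational parameters:
\begin{itemize}\itemsep0pt
\item a family of Table~\ref{tab:families};
\item the Chebyshev polynomials of the first kind, or the ordinary Bernoulli or Euler polynomials;
\item the Charlier polynomials with positive parameter, or the Meixner polynomials with
$\beta>0$ and $0<c<1$.
\end{itemize}
Let $M$ be the $n\times n$ matrix of the conversion from this family to the monomial basis
(to the powers of $1+x$ for Jacobi polynomials), or its inverse. Let the entries of
$a\in\C^n$ be zero or of modulus in $[2^{-\tau},2^\tau]$. In $\sO(n(p+\log\tau))$ bit
operations, with no precomputation, one can compute $y$ such that
\[
|y-Ma|\le2^{-p}\,|M|\,|a| .
\]
For shifted powers, that is, for the Taylor shift, the shift may also be part of the
input, with modulus in $[2^{-\tau},2^\tau]$.
\end{theorem}
\begin{proof}
We treat the families in four groups.

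\head{The table.} After the parity reduction, every first component is
regular: it is log-concave, or its coefficients are within polynomial factors
of a geometric sequence. For $C^\kappa$, this follows from
$[t^k]C^\kappa=\frac\kappa{2k+\kappa}\binom{2k+\kappa}k$. Among the second components, $t$,
$t+t^2$, $t/(1-t)$, $t/(1-t)^2$ and $e^t-1$ are log-concave. The series $tC$ and $C-1$
fall under case~(b) of Lemma~\ref{lem:sharp}, with $q=1/(1-z)$ and $q=(1+z)^2$, and the
logarithm is case~(c).

The coefficients of all these series, and all diagonal factors, are
hypergeometric terms, possibly after splitting by parity. They are computed with relative error $2^{-O(P)}$ in $O(n)$
floating-point operations, and their exponents have $O(P)$ bits. We conclude by
Lemma~\ref{lem:round} and Theorem~\ref{thm:main}.

\head{Chebyshev polynomials.} The derivative of the $j$th polynomial of the first kind is $jU_{j-1}$. Once row and
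column~0 are removed, the triangular matrix $M$ is therefore a diagonal scaling of the one for
Gegenbauer polynomials with $\kappa=1$. The non-zero entries of row~0 are $(-1)^l$ in one
direction and $4^{-l}\binom{2l}l$ in the other, in column $2l$. This row is applied directly.

\head{Bernoulli and Euler polynomials.} Here $h=t$. The series $\tilde v$ are
$(e^t-1)/t$ and $(e^t+1)/2$, which are regular. In the other direction, write
\[
\frac t{e^t-1}=-\frac t2+w(t^2),\qquad\frac2{e^t+1}=1+t\,w^*(t^2).
\]
Then $w_0=1$, and for $k\ge1$,
\[
|w_k|=2\zeta(2k)(2\pi)^{-2k},\qquad|w^*_{k-1}|=4(1-4^{-k})\zeta(2k)\pi^{-2k}.
\]
These moduli are within constant factors of geometric sequences, so
$E(w,t)\lesssim|T(w,t)|$, and similarly for $w^*$. The matrix $T(v,t)$ splits into parts with
disjoint supports: one diagonal, and two matrices of this type indexed by parity
classes. This gives~\eqref{eq:comp}.

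The numbers $\zeta(2k)$ are read off
$\cos(\pi z)\cdot\pi z/\sin(\pi z)=1-2\sum_{k\ge1}\zeta(2k)z^{2k}$. Both $\sin(\pi z)/(\pi z)$ and
its reciprocal have bounded coefficients. Each step of Newton's iteration for the reciprocal
thus loses $O(\log n)$ bits, and fixed-point numbers of $O(P+\log^2n)$ bits
suffice.

\head{Charlier and Meixner polynomials.} In the variable $z=-x$, the hypergeometric
representation of the $j$th polynomial is, up to normalization,
\[
\sum_k\binom jk\,d_k\;z(z+1)\cdots(z+k-1).
\]
Here $d_k=b^{-k}$ for Charlier polynomials of parameter $b$, and
$d_k=(1/c-1)^k/(\beta(\beta+1)\cdots(\beta+k-1))$ for Meixner polynomials. In both cases
$d_k>0$. The conversion is the product of three non-negative matrices: the matrix of
unsigned Stirling numbers, $\diag(d_k)$ and the Pascal matrix. Their inverses all
have the sign pattern $(-1)^{i+j}$. In either direction, $|M|$ is thus the product of
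the moduli of the factors. These have been treated above, and~\eqref{eq:chain}
concludes.
\end{proof}

In particular, when the terms of each sum $\sum_jM_{ij}a_j$ have a common sign, every
output coefficient has relative error at most $2^{-p}$. This is the case for
the shift by a positive number of a polynomial with non-negative coefficients.

\section{Discussion}

Power series composition can thus be performed in softly linear time in floating-point
arithmetic, at any precision, with errors measured against the Newton polygons of the powers of the inner series. The
algorithms have not been implemented, and no effort was made to reduce the
constants or the logarithmic factors. For the classical families, the maximum
modulus is attained on the positive axis after scaling, which should simplify
\S\ref{ssec:modulus} considerably.

Two questions remain. First, our inverse conversions take the reversed series as an
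input or use a closed form for it; we do not give a stable reversion algorithm for an arbitrary
series. Second, some families of~\cite{BoSaSc08} are covered here by
Corollary~\ref{cor:general} only, for instance the Meixner--Pollaczek polynomials
and the general Jacobi polynomials in powers of $x$. Their coefficients oscillate, and
we do not know whether the componentwise bound~\eqref{eq:comp} can be reached for them
in softly linear time.

\end{document}
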